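\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\arr}{arr}
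\DeclareMathOperator{\rk}{rk}

\title{FoldSum for Decentralized Learning near the Capacity\\ of an Unknown Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training relies on adding up the workers' updates, and the network decides how fast this can be done.
On a fixed and known network, spanning trees deliver the exact sum at a speed set by distances and cuts.
No such trees are available when links change, delay packets or lose them without warning.
We prove that knowing the network in advance is worth only a polylogarithmic factor.
Call a time interval an \emph{epoch} if, in hindsight, any single worker could have sent its vector to any other single worker during that interval.
No protocol completes an all-reduce in less than one epoch, even if it knows the future.
We introduce FoldSum, which gives all $n$ workers the exact sum within $\cO(\log^2 n)$ epochs on every sequence of directed graphs, with arbitrary bandwidths, delays and losses, and without knowing who will receive a packet.
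The best earlier guarantee that we know at this generality is $n$ epochs.
For schedules fixed in advance, packets of $\tilde\cO(n^3)$ bits suffice, headers included, however large the model is.
As a result, decentralized SGD on any such network is independent of data heterogeneity, and its communication time is within a factor $\cO(\log^2 n)$ of that of a clairvoyant all-reduce.
\end{abstract}

\section{Introduction}

Training a model on data held by many devices comes down to one operation, repeated at every step: forming the sum of the devices' updates.
In a data center, \emph{all-reduce} does this exactly, along routes that were planned for the hardware.
In \emph{decentralized learning}, the workers have to use whichever links happen to exist.
The usual tool there is \emph{gossip averaging}, which needs no planning but is inexact, and which slows down with the mixing time of the network.

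\citet{vogels2021} showed that this slowdown can be avoided.
Their RelaySum mechanism forwards partial sums along a spanning tree.
Every worker's contribution then arrives with the right weight, after a delay equal to the distance it has to travel.
\citet{tyurin2026} treats limited bandwidth in a similar spirit, by packing many trees until the minimum cut of the network is filled.
Both constructions need a network that stays in place.
In the peer-to-peer applications that motivate decentralized learning, links may be one-way, their capacity fluctuates, and the topology can change many times while a single model is in transit.
Can the workers still compute exact sums about as fast as the network physically allows?

We answer this question positively, for every network.
Our benchmark is the time that a single point-to-point transfer takes.
An interval is an \emph{epoch} if, for each ordered pair of workers, the first could send its vector to the second, given exclusive use of the network and full knowledge of the future.
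This notion accounts for latency and bandwidth together.
Any all-reduce takes at least one epoch, because it contains each such transfer as a special case.
Our protocol, FoldSum, takes $\cO(\log^2 n)$ epochs and is told nothing about the network.

Two needs of such a protocol pull in opposite directions.
To fill links whose receivers are unknown, workers should send random linear combinations of different parts of their vectors.
To add vectors inside the network, packets that meet should describe the \emph{same} part.
Protocols that meet only one of these needs can take a nearly linear number of epochs (Section~\ref{sec:blockwise}).

FoldSum alternates between the two.
The workers first \emph{mix} everything at random.
In hindsight, they then find a small set of workers that have together received most of the information.
Each of these workers \emph{folds} what it has received into a single vector, in such a way that the total sum is preserved.
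This halves the amount of data that still has to be added, and the process repeats.

The main step of our analysis is to show that such a set exists.
Our key lemma says that it appears within $\cO(\log n)$ epochs, whatever the network does.
The proof follows a fractional cover of the workers by small cuts backwards in time, and shows that the cover shrinks geometrically.

\section{Related work}

Most decentralized optimizers interleave gradient steps with gossip~\citep{lian2017,koloskova2020}, and their rates depend on a mixing parameter of the network.
Variants exist for time-varying directed graphs~\citep{nedic2015}, for delays and losses~\citep{spiridonoff2020}, and for unknown out-degrees~\citep{liang2025}.
On directed graphs the worst-case bounds on this parameter are exponential in $n$; see the survey~\citep{nedic2018}.

On static networks, distances can replace the mixing parameter~\citep{vogels2021,lu2021}.
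With bandwidth constraints on a static, known, bidirectional graph, \citet{tyurin2026} obtains a communication time per iteration equal to the dimension divided by the minimum cut, and proves lower bounds for zero-respecting methods with data-independent sparsifiers.
In information theory, cut-set bounds for computing functions on a known network are studied in~\citep{appuswamy2011}, and the rate of all-reduce in~\citep{zhou2026}.
We reach the cut-set bound up to $\cO(\log^2 n)$ without assuming that the network is static, known or bidirectional.

In the theory of dynamic networks~\citep{kuhn2010}, the general way to compute a sum is to deliver every input to every node.
Faster algorithms are known when a spanning subgraph stays stable for long enough~\citep{jahja2020}.
With very short messages, aggregation in directed networks can take polynomial time even at diameter two~\citep{kuhn2011}.
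Forwarding uncoded pieces is provably slow against an adaptive adversary~\citep{dutta2013,haeupler2012}.

Closest to our work is random linear network coding~\citep{ho2006}.
\citet{haeuplerkarger2011} use it for dissemination in dynamic networks, and show that a large field defeats an adversary who knows the coefficients.
\citet{haeuplerkim2011} show that it achieves the min-cut of the time-expanded network for any schedule of transmissions.
These results are optimal for \emph{delivering} data.
Applied to a sum, they deliver all $n$ vectors and so take up to $n$ epochs.
Our mixing step is this method, and our proof that ranks equal flows is the path argument of \citet{jaggi2005}.
To shorten the headers we borrow the random assignment of packets to groups from chunked codes~\citep{maymounkov2006}.
What we add is the folding of coded packets and the key lemma that makes it effective.

\section{Method}\label{sec:method}

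\paragraph{Setup}
There are $n\ge2$ workers $\cV=\{1,\dots,n\}$, who want to minimize
\[
 \textstyle f(\xx)=\frac1n\sum_{i=1}^n f_i(\xx),\qquad f_i(\xx)=\E_{\xi\sim\mathcal D_i}F_i(\xx,\xi),\qquad \xx\in\R^d .
\]
Our main object is the all-reduce that this requires.
Each worker holds a vector in $\F^d$, where $\F$ is $\R$ or a finite field, and every worker must output the sum.
Workers know $n$, their own index, and the round number.

\paragraph{The network}
Rounds are numbered $1,2,\dots$, and \emph{time} $t$ is the end of round $t$.
Each worker has $c$ ports.
A \emph{transmission} $e=(i,r,a)$ is the packet that worker $i$ sends on port $a$ in round $r$, computed from what it knows at time $r-1$.
A \emph{schedule} assigns to every transmission $e=(i,r,a)$ and every worker $j$ an arrival time
\[
 \arr(e,j)\in\{r,r+1,\dots\}\cup\{\infty\}.
\]
The schedule is arbitrary, and the workers are not told any part of it.
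A link that carries $w$ packets in some round corresponds to $w$ ports with the same receiver.
A wireless broadcast is a transmission with several receivers, and a lost packet is one with none.

\paragraph{Epochs}
We measure an interval of rounds by its smallest cut.

\begin{definition}[Epoch]\label{def:epoch}
A \emph{cut} of the interval $(s,t]$ is a chain $\emptyset\ne S_s\subseteq S_{s+1}\subseteq\dots\subseteq S_t\ne\cV$.
A transmission $e=(i,r,a)$ with $s<r\le t$ \emph{crosses} the cut if $i\in S_{r-1}$ and some worker $j$ has $\arr(e,j)\le t$ and $j\notin S_{\arr(e,j)}$.
The \emph{capacity} $\capa(s,t]$ is the smallest number of transmissions that cross a cut.
The interval is a \emph{$k$-epoch} if its capacity is at least $k$.
\end{definition}

By Menger's theorem, an interval is a $k$-epoch exactly when each worker can reach each other worker within it along $k$ time-respecting paths that share no transmission.
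Paths for different pairs of workers may overlap freely.
The standard cut-set argument shows that this much connectivity is necessary.

\begin{proposition}[Cut-set bound]\label{prop:cut}
Suppose that a protocol, which may know the whole schedule, receives its inputs at time $s$ and always gives every worker the sum by time $t$.
\begin{enumerate}
\item[(a)] If the inputs range over $\F_p^d$ and a packet is an arbitrary string of $P$ bits, then $\capa(s,t]\ge\lceil d\log_2(p)/P\rceil$.
\item[(b)] If each input consists of $k$ blocks, and each packet and output block is a linear combination of the worker's blocks and received packets, with coefficients that do not depend on the inputs, then $\capa(s,t]\ge k$.
\end{enumerate}
\end{proposition}

We describe FoldSum in the setting of (b), where a packet carries one block and a header.
Theorem~\ref{thm:bits} then moves to the setting of (a), where every bit is counted.

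\paragraph{Representations of the sum}
Write the input of worker $i$ as a matrix $\mX_i\in\F^{k\times d/k}$ whose rows are its blocks, padding with zeros if needed.
A \emph{representation of size $K$} is an identity
\[
 \textstyle\sum_{i=1}^n\mX_i=\mA\mY,\qquad \mA\in\F^{k\times K},\quad \mY\in\F^{K\times d/k},
\]
in which $\mA$ does not depend on the inputs.
The rows of $\mY$ are called \emph{shares}.
Each share is held by one worker, no worker holds more than $k$, and the shares are numbered in the order of their holders.
The inputs themselves form a representation of size $nk$.
FoldSum runs in phases, with one representation per phase.

\paragraph{Mixing}
Within a phase, every packet has the form $\vv\mY$ for a row vector $\vv\in\F^K$, its \emph{label}.
Each worker keeps a \emph{store} of packets.
The store starts with the worker's own shares, whose labels are unit vectors.
A received packet of the current phase is appended if its label is outside the span of the stored labels.
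On transmission $e$, a worker with store $\zz_1,\zz_2,\dots$ sends $\sum_l\omega_{e,l}\zz_l$.
The table $(\omega_{e,l})$ is part of the algorithm.
Its entries are independent, and they are uniform if $\F$ is finite and standard Gaussian if $\F=\R$.

We write $\rk_t(U)$ for the rank of all labels stored at time $t$ by the workers in $U\subseteq\cV$.
A worker that has not yet heard that the phase has begun counts as storing just its shares.

\paragraph{Folding}
Fix a time $t$ and a set $U$.
Choose a basis of $\F^K$ that consists of $\rk_t(U)$ labels stored in $U$ and $K-\rk_t(U)$ unit vectors, by any fixed rule.
Let $\mM$ be the matrix with these rows.
Then
\[
 \textstyle\sum_i\mX_i=(\mA\mM^{-1})(\mM\mY).
\]
Every row of $\mM\mY$ is either a packet stored by a worker in $U$ or a share held by a worker outside $U$.
Each $u\in U$ multiplies its own rows of $\mM\mY$ by the corresponding columns of $\mA\mM^{-1}$.
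The product has $k$ rows, however many packets went into it.
These rows become the new shares of $u$, with the identity as their coefficient matrix.
Workers outside $U$ keep only the shares that appear in the basis.
This needs no further transfer of blocks, and gives a representation of size
\begin{equation}\label{eq:fold}
 K'=k|U|+K-\rk_t(U).
\end{equation}

\paragraph{Plans and headers}
Worker $1$ decides when to fold; it plays no special role in carrying the data.
Every worker keeps a \emph{log} that lists the phase, the name $e$ and the arrival time of each packet it has appended.
A header contains the sender's latest copy of each worker's log, with a time stamp, and all plans that the sender knows.
Labels can be recomputed from the logs and the table $\omega$.

After each round, worker $1$ takes the latest time $t'$ up to which it knows all logs.
If $t'$ lies in the current phase, it builds $U$ \emph{greedily}: starting from $\emptyset$, it adds the first worker that raises $\rk_{t'}(U)$ by at least $4k$, for as long as there is one.
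If~\eqref{eq:fold} then gives $K'\le K/2$, it issues a \emph{plan}, which starts a new phase.
The plan only has to name $t'$, since the logs that travel with it determine the rest.
Algorithm~\ref{alg:foldsum} lists the whole procedure.

\begin{algorithm}[t]
\caption{FoldSum}\label{alg:foldsum}
\begin{algorithmic}[1]
\Require the store of worker $i$ holds the rows of $\mX_i$; $K=nk$; table $\omega$
\For{$t=1,2,\dots$ and every worker $i$ in parallel}
 \State On each port $a$, send $\sum_l\omega_{(i,t,a),l}\,\zz_l$ and the header. \Comment{mix}
 \State Merge the headers of all packets that arrive.
 \State Carry out any new plans in order, resetting the store to the new shares. \Comment{fold}
 \State In a fixed order, append the arrived packets of the current phase that raise the rank.
 \If{the store has rank $K$} solve for $\mY$ and output $\mA\mY$ (and keep running).
 \EndIf
 \If{$i=1$, $K>64k$, and the greedy set at time $t'$ gives $K'\le K/2$}
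  \State Issue the plan and carry it out.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

Consider one phase, with $K$ shares.
Let $\phi_t(U)$ be the largest number of shares that can be carried to workers in $U$ by time $t$, along time-respecting paths that use only transmissions of this phase and share none of them.
Random mixing achieves $\rk_t(U)=\phi_t(U)$ for all sets $U$ at once (Lemma~\ref{lem:rank}).
The progress of FoldSum is therefore a question about flows, and the following lemma settles it.

\begin{lemma}[Key lemma]\label{lem:key}
Let $K\ge64k$ and $h=\lceil\log_4n\rceil$.
Suppose that all workers have entered the phase by time $b_0$, and that $b_0<b_1<\dots<b_h=t$ satisfy $\capa(b_{j-1},b_j]\ge64k$ for all $j$.
If $U\subseteq\cV$ satisfies
\[
 \phi_t(U\cup\{v\})-\phi_t(U)\le4k\qquad\text{for all }v\in\cV,
\]
then $K-\phi_t(U)\le\frac14\phi_t(U)$.
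\end{lemma}

The greedy set meets this condition, and it also has $k|U|\le\frac14\phi_t(U)$.
By~\eqref{eq:fold}, folding it at least halves the representation.

\begin{remark}
It is not clear a priori that any worker ever receives enough to fold.
Paths from different workers must merge on their way to a common destination, but they can merge at a large number of helpers, each of which sees far fewer than $k$ packets.
The intuition for the lemma is that these helpers are workers too.
In the next epoch each of them must again have $k$ paths to every destination, which takes even more helpers.
With only $n$ workers, this cannot go on for more than $\cO(\log n)$ epochs.
\end{remark}

Throughout, let $E=\lceil100\log_2^2n\rceil$.

\begin{theorem}[FoldSum]\label{thm:main}
FoldSum never outputs a wrong sum, and its headers have $\cO(n^2k\log(cnT))$ bits during the first $T$ rounds.
If $(0,T]$ contains $E$ disjoint $k$-epochs, then every worker outputs the sum by the end of the last of them, with the following probability.

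\textbf{(Real numbers:)} with probability one, simultaneously for all $T$ and all schedules.

\textbf{(Field of size $q$:)} for each schedule, with probability at least $1-nk(T+1)^3(2k+2)^n/q$.
\end{theorem}

There are at most $(T+1)^{cn^2T}$ schedules on $T$ rounds, and a $k$-epoch exists only if $k\le cT$.
So if $\log q\ge Ccn^2T\log(T+1)$ for a large enough constant $C$, one table works for all schedules.
Over such a field, as over $\R$, we obtain a deterministic protocol that succeeds against an adversary who chooses the network after seeing all packets.

The headers in Theorem~\ref{thm:main} grow with $k$.
This matters when packets have a fixed size and the model is very large.
For schedules that do not depend on the protocol's random choices, this dependence can be removed.

\begin{theorem}[Packets of fixed size]\label{thm:bits}
There is a constant $C$ with the following property.
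Let $p$ be prime, $\delta\in(0,1)$ and $\Lambda=\log_2(2cnT/\delta)$.
Suppose that a packet has $P\ge C(n^3\Lambda^2+\log_2p)$ bits in total, and put $k_0=\lceil d\log_2(p)/P\rceil$.
Then there is a protocol with shared randomness for summing vectors in $\F_p^d$ that never outputs a wrong sum.
For every schedule in which $(0,T]$ contains $8E$ disjoint $k_0$-epochs, with probability at least $1-\delta$ all workers output the sum by the end of the last of them.
\end{theorem}

The number $k_0$ is the one in Proposition~\ref{prop:cut}(a).
Thus, on every schedule, our protocol completes an all-reduce by the time that the best clairvoyant protocol with the same packets completes $\cO(\log^2n)$ of them in succession.
Vectors of integers in $[-M,M]$, such as fixed-point gradients, are summed exactly by taking $p>2nM$.

We now return to learning, with real-valued packets of $d/k$ coordinates.
Each worker can compute one stochastic gradient per round, from a fresh independent sample.

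\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{as:noise}
For all $i$ and $\xx$, $\E_\xi\nabla F_i(\xx,\xi)=\nabla f_i(\xx)$ and $\E_\xi\|\nabla F_i(\xx,\xi)-\nabla f_i(\xx)\|^2\le\bar\sigma^2$.
\end{assumption}

\begin{assumption}[Transfer time]\label{as:tau}
Every interval of $\tau$ rounds is a $k$-epoch. The workers need not know $\tau$.
\end{assumption}

\begin{corollary}[Training with FoldSum]\label{cor:sgd}
Under Assumptions~\ref{as:smooth}--\ref{as:tau}, the workers can find a common point $\hat\xx$ as follows.

\textbf{(Convex:)} if $f$ is convex with a minimizer within distance $R_0$ of $\xx^{(0)}$, and $\varepsilon\le LR_0^2$, then $\E f(\hat\xx)-f^\star\le\varepsilon$ after
\[
 \cO\Bigl(\frac{\bar\sigma^2R_0^2}{n\varepsilon^2}+\tau\log^2(n)\sqrt{\frac{LR_0^2}{\varepsilon}}\Bigr)\quad\text{rounds.}
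\]

\textbf{(Non-convex:)} if $f(\xx^{(0)})-f^\star\le F_0$ and $\varepsilon\le LF_0$, then $\E\|\nabla f(\hat\xx)\|^2\le\varepsilon$ after
\[
 \cO\Bigl(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{\tau\log^2n}{\varepsilon}\Bigr)LF_0\quad\text{rounds.}
\]
\end{corollary}

The noise terms are those of centralized mini-batch SGD, and no bound on data heterogeneity is needed.
The network enters only through $\tau$.
By Proposition~\ref{prop:cut}, the smallest valid $\tau$ is at most the time that a clairvoyant all-reduce needs from its worst starting round.

\section{Examples and practical properties}

\subsection{Effect of network topology}

Table~\ref{tab:tau} bounds the transfer time of some standard networks, in which packets arrive in the round they are sent.
The first line follows by pipelining along a path.
For the other two, note that the chain in Definition~\ref{def:epoch} grows at most $n-2$ times.
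Any round in which it does not grow contributes $w$ crossing transmissions in the second line, and any such window of $B$ rounds contributes one in the third.

\begin{table}[h]
\centering\small
\caption{Transfer times for a vector of $k$ packets. FoldSum takes $\cO(\tau\log^2n)$ rounds without being told which case applies.}\label{tab:tau}
\smallskip
\begin{tabular}{lll}
\toprule
Network & Packets per round & Valid $\tau$\\
\midrule
Static tree of diameter $D$ & $w$ per link & $D+\lceil k/w\rceil$\\
Any sequence of $w$-edge-connected digraphs & one per link & $n+\lceil k/w\rceil$\\
Union of any $B$ consecutive digraphs strongly connected & one broadcast per worker & $B(n+k)$\\
\bottomrule
\end{tabular}
\end{table}

In each case the latency and the bandwidth cost are added, and not multiplied.
For a large model, the second line gives the same dependence on the minimum cut as tree packing on a static graph~\citep{tyurin2026}, up to $\cO(\log^2 n)$, although the graph may now change in every round.

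\subsection{Comparison with protocols that do not mix or do not fold}\label{sec:blockwise}

A protocol that delivers all inputs to all workers can need $n-1$ epochs.
This happens on any schedule in which some worker receives only $k$ packets per epoch.

The other natural approach is to sum each block separately.
Call a deterministic protocol \emph{blockwise} if every packet has a position $l\in\{1,\dots,k\}$ and is computed from the sender's $l$-th input block and its received packets of position $l$, and likewise for the $l$-th output block.
The positions may depend on the entire past schedule, but not on the input values.
Ring and tree all-reduce have this form, and so does any averaging scheme that is run block by block.
A known lower bound for token forwarding rules out the whole class.

\begin{proposition}\label{prop:blockwise}
Let $k=n$ and $c=1$. For every blockwise protocol there is a schedule on which it needs $\Omega(n/\log n)$ $k$-epochs.
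\end{proposition}

In particular, Theorem~\ref{thm:main} cannot be obtained by applying a protocol for $k=1$ to each block, however fast that protocol is.

\subsection{Costs and limitations}

Each round of FoldSum takes polynomially many field operations.
A store holds at most $K\le nk$ packets, which is $n$ model copies in the worst case.
It also never holds more than the worker's shares and the packets received in the current phase.
RelaySum needs much less memory and has no comparable headers, so it remains preferable on a stable tree.

Over $\R$ we assume exact arithmetic and claim nothing about conditioning; the finite-field version has no rounding error.
We have not optimized the constants and we report no experiments.
Finally, every node must be a worker that stays connected.
Our results cover neither permanent crashes nor auxiliary routers that are exempt from Definition~\ref{def:epoch}.

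\section{Conclusion}

Spanning trees let decentralized learning run at the speed that a static network allows.
We have shown that, up to a factor $\cO(\log^2n)$, the same is possible when the network is unknown and changes arbitrarily.
Computing the sum of $n$ vectors is then hardly slower than sending one vector between the worst pair of workers.

We have not determined whether the factor $\log^2n$ is the best possible.
It would also be valuable to reach the same guarantee with memory for only a few model copies, or with workers that leave for good.

{\small

}

\appendix

\section{Analysis of FoldSum}

Section~\ref{app:notation} turns a phase into a flow network, and Section~\ref{app:prelim} collects standard facts about it.
Section~\ref{app:key} proves the key lemma.
Sections~\ref{app:main} and~\ref{app:bits} prove the two theorems.

\subsection{Notation}\label{app:notation}

Fix a schedule.
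The mixing in a phase is determined by the table $\omega$, the start time $t_0$, and the number of shares of each worker.
If $t_0=0$, all workers enter the phase at time $0$.
Otherwise worker $1$ enters at time $t_0$, and any other worker enters when it first receives a packet that was sent by a worker who had entered.
A transmission $(i,r,a)$ \emph{belongs to the phase} if $i$ has entered by time $r-1$.
We analyze each phase as if it ran forever.
This agrees with the algorithm until the next plan is issued.

For $t\ge t_0$, the network $\cN_t$ has a source $o$, a vertex $(i,r)$ for each worker $i$ and time $t_0\le r\le t$, and a vertex for each transmission of the phase that arrives somewhere by time $t$.
Its arcs are:
\begin{itemize}
\item a unit arc $o\to(i,t_0)$ for each share held by $i$;
\item an infinite arc $(i,r-1)\to(i,r)$ for each $i$ and $t_0<r\le t$;
\item a unit arc $(i,r-1)\to e$ for each transmission vertex $e=(i,r,a)$;
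\item an infinite arc $e\to(j,\arr(e,j))$ whenever $\arr(e,j)\le t$.
\end{itemize}
Then $\phi_t(U)$ is the value of a maximum flow from $o$ to the sinks $U\times\{t\}$.
We will use two properties of these networks.
For $b\le t$, no arc of $\cN_t$ enters the subnetwork $\cN_b$ from outside.
Also, every vertex of $\cN_b$ other than $o$ has a path of infinite arcs to $\cV\times\{b\}$.

\subsection{Technical preliminaries}\label{app:prelim}

\begin{lemma}[Epochs]\label{lem:epochs}
(a) The capacity of an interval is at least the sum of the capacities of any disjoint subintervals.
(b) If $\capa(s,t]\ge1$ and all workers forward what they know in their headers, then anything in one worker's header at time $s$ reaches all workers by time $t$.
\end{lemma}
\begin{proof}
(a) A cut restricts to a cut of each subinterval, and a transmission that crosses the restriction crosses the original cut.
(b) Let $S_r$ be the set of workers that have the information at time $r$.
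No transmission crosses this chain, so it is not a cut. Hence $S_t=\cV$.
\end{proof}

\begin{lemma}[Cuts]\label{lem:cuts}
Suppose that all workers have entered the phase by time $s<t$.
If a vertex set $W$ of $\cN_t$ contains some $(i,s)$ and misses some $(j,t)$, then the arcs of $\cN_t$ leaving $W$ have total capacity at least $\capa(s,t]$.
Consequently, $\phi_t(\{j\})\ge\min\{K,\capa(s,t]\}$ for every worker $j$.
\end{lemma}
\begin{proof}
We may assume that no infinite arc leaves $W$.
Then the sets $S_r=\{v:(v,r)\in W\}$ for $s\le r\le t$ form a cut.
A transmission $e$ that crosses it has an infinite arc to a vertex outside $W$, so $e\notin W$.
The unit arc into $e$ therefore leaves $W$.

For the consequence, let $W$ be the source side of a minimum cut between $o$ and $(j,t)$.
If $W$ contains no vertex $(i,t_0)$, all $K$ source arcs leave it.
Otherwise it contains some $(i,s)$, and the first part applies.
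\end{proof}

\begin{lemma}[Ranks equal flows; cf.\ \citep{ho2006,jaggi2005,haeuplerkim2011}]\label{lem:rank}
Fix a phase, a time $t\le T$ and a set $U$.
Then $\rk_t(U)=\phi_t(U)$ with probability at least $1-nkT/q$ over a field of size $q$, and with probability one over $\R$.
\end{lemma}
\begin{proof}
Give each unit arc the label of its share or transmission.
Let $Z$ be the sink side of a minimum cut, so that exactly $\phi_t(U)$ unit arcs and no infinite arcs enter $Z$.
By induction on time, the labels of these arcs span every label stored at a vertex of $Z$ and the label of every transmission in $Z$.
Hence $\rk_t(U)\le\phi_t(U)$.

For the converse, take $\phi_t(U)$ paths from $o$ to the sinks that share no unit arc.
Give each path a \emph{current label}, initially that of its source arc.
These are distinct unit vectors.
Reveal the coefficients of the transmissions in the order in which they are sent, breaking ties arbitrarily.
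When a transmission $e$ on one of the paths is revealed, replace that path's current label by the label of $e$.

Suppose the current labels are independent before this step, and let $H$ be the span of those of the other paths.
The old label is outside $H$.
It lies in the span of the sender's store, because the sender either holds that share or has already received that packet.
So the linear map from $(\omega_{e,l})_l$ to the label of $e$ modulo $H$ is nonzero.
These coefficients are independent of everything revealed so far.
The new label thus lies in $H$ with probability at most $1/q$, or with probability zero over $\R$.

There are at most $\phi_t(U)\,T\le nkT$ steps.
If none fails, the final labels are independent and lie in the span of the stores of $U$.
\end{proof}

\subsection{Proof of the key lemma}\label{app:key}

Put $\lambda=64k$ and $\phi=\phi_t(U)$.
By Lemmas~\ref{lem:epochs} and~\ref{lem:cuts}, $\phi_t(\{v\})\ge\lambda>4k$ for every $v$.
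The hypothesis on $U$ therefore forces $U\ne\emptyset$, and so $\phi\ge\lambda$.

Fix an integral maximum flow from $o$ to $U\times\{t\}$ in $\cN_t$.
An arc of capacity $\gamma$ that carries flow $x$ gives a forward \emph{residual arc} of capacity $\gamma-x$ and a backward one of capacity $x$.
We discard residual arcs of capacity zero, and write $\rho(\alpha)$ for the capacity of a residual arc $\alpha$.
For any vertex set $W$,
\begin{align}
 \text{residual capacity entering }W&=\text{capacity entering }W-\text{net flow into }W,\label{eq:resin}\\
 \text{residual capacity leaving }W&=\text{capacity leaving }W+\text{net flow into }W.\label{eq:resout}
\end{align}
Let $Q$ be the set of vertices that can be reached from $o$ along residual arcs.
No residual arc leaves $Q$.
Infinite arcs are always residual and the flow is maximum, so $Q$ contains no vertex $(u,r)$ with $u\in U$.

\paragraph{Step 1: a cover by small cuts.}
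For each $v\in\cV$, let $Z_v$ be the sink side of a minimum cut between $o$ and $(U\cup\{v\})\times\{t\}$.
The capacity entering $Z_v$ is $\phi_t(U\cup\{v\})$, and the net flow into it is $\phi$.
By~\eqref{eq:resin} and the hypothesis,
\begin{equation}\label{eq:small}
 \sum_{\alpha\text{ enters }Z_v}\rho(\alpha)\le4k .
\end{equation}
In particular, no infinite arc enters $Z_v$.

For weights $y\in\R_{\ge0}^{\cV}$ and a vertex $z$, write
\[
 |y|=\sum_vy_v,\qquad y(z)=\sum_{v:\,z\in Z_v}y_v .
\]
We say that $y$ \emph{covers time $b$} if $y(z)\ge1$ for all $z\in Q\cap(\cV\times\{b\})$.
In that case,
\begin{equation}\label{eq:cover}
 y(z)\ge1\qquad\text{for all vertices }z\ne o\text{ of }\cN_b\text{ that lie in }Q .
\end{equation}
Indeed, such a $z$ has a path of infinite arcs to some $z'\in\cV\times\{b\}$.
The vertex $z'$ lies in $Q$, and every $Z_v$ that contains $z'$ also contains $z$.

Since $(v,t)\in Z_v$, the all-ones vector covers time $b_h=t$. Its total weight is $n$.

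\paragraph{Step 2: many residual paths lead back to the source.}
Fix $j\in\{1,\dots,h\}$, and restrict the flow and the residual arcs to $\cN_{b_j}$.
We claim that every $w\in Q\cap(\cV\times\{b_{j-1}\})$ can send $\lambda$ units to $o$ along these residual arcs.

Let $W$ be a vertex set of $\cN_{b_j}$ with $w\in W$ and $o\notin W$.
A residual arc that leaves $W\cap Q$ ends in $Q$, so it also leaves $W$.
No arc enters $\cN_{b_j}$ from outside, so the restricted flow has nonnegative net inflow at every vertex other than $o$.
By~\eqref{eq:resout} in $\cN_{b_j}$, the residual capacity leaving $W\cap Q$ is at least the capacity leaving it.
This set contains $w$ and misses $(u,b_j)$ for $u\in U$, so that capacity is at least $\lambda$ by Lemma~\ref{lem:cuts}.

The claim follows from the max-flow min-cut theorem.
By integrality there are $\lambda$ simple residual paths from $w$ to $o$ in $\cN_{b_j}$ that together use each residual arc $\alpha$ at most $\rho(\alpha)$ times.
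They stay inside $Q$.

\paragraph{Step 3: the cover shrinks.}
Suppose that $y$ covers time $b_j$.
We construct $y'$ that covers time $b_{j-1}$ and satisfies
\begin{equation}\label{eq:shrink}
 |y'|\le\frac{|y|}4+\frac{\phi}{32k}.
\end{equation}
Let $\mathcal A$ be the set of residual arcs of $\cN_{b_j}$ whose tail lies in $Q\setminus\{o\}$.
Give each $\alpha=(z,z')\in\mathcal A$ the length
\[
 \ell(\alpha)=\begin{cases}
  \frac12&\text{if }z'=o,\\
  \sum_{v:\,z\notin Z_v,\ z'\in Z_v}y_v&\text{otherwise.}
 \end{cases}
\]
Infinite arcs have length zero, and we read $\rho(\alpha)\ell(\alpha)$ as zero for them.
The residual arcs into $o$ have total capacity $\phi$.
Together with~\eqref{eq:small}, this gives
\begin{equation}\label{eq:volume}
 \sum_{\alpha\in\mathcal A}\rho(\alpha)\ell(\alpha)\le4k|y|+\frac\phi2 .
\end{equation}
We distribute each term of this sum over the sets that contain the tail of the arc, in proportion to their weights:
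\[
 y'_v=\frac4\lambda\sum_{\alpha=(z,z')\in\mathcal A:\ z\in Z_v}\rho(\alpha)\ell(\alpha)\,\frac{y_v}{y(z)} .
\]
The denominators are at least $1$ by~\eqref{eq:cover}.
Summing over $v$ shows that $|y'|$ is $4/\lambda$ times the left side of~\eqref{eq:volume}, which proves~\eqref{eq:shrink}.

It remains to show that $y'(w)\ge1$ for $w\in Q\cap(\cV\times\{b_{j-1}\})$.
By definition,
\begin{equation}\label{eq:yprime}
 y'(w)=\frac4\lambda\sum_{\alpha=(z,z')\in\mathcal A}\rho(\alpha)\ell(\alpha)\beta(z),
 \qquad\text{where}\quad
 \beta(z)=\frac1{y(z)}\sum_{v:\,z,w\in Z_v}y_v .
\end{equation}
Take one of the $\lambda$ paths from Step 2.
Its last arc has length $\frac12$, so it has a shortest initial segment of length at least $\frac12$.
Let $z$ be the tail of an arc in this segment.
The part of the path from $w$ to $z$ has length less than $\frac12$, and it enters every $Z_v$ that contains $z$ but not $w$.
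These sets therefore have total weight less than $\frac12\le\frac12y(z)$, and so $\beta(z)\ge\frac12$.

Hence the sum of $\ell(\alpha)\beta(z)$ along each path is at least $\frac14$.
The $\lambda$ paths use each arc $\alpha$ at most $\rho(\alpha)$ times, so the sum in~\eqref{eq:yprime} is at least $\lambda/4$.
This gives $y'(w)\ge1$.

\paragraph{Step 4: counting the remaining shares.}
Start from the all-ones vector and apply Step 3 for $j=h,h-1,\dots,1$.
We obtain weights $y$ that cover time $b_0$, with
\[
 |y|\le\frac n{4^h}+\frac43\cdot\frac\phi{32k}\le1+\frac\phi{24k}.
\]
Exactly $K-\phi$ source arcs carry no flow.
Each of them is a residual arc, so its head $z$ lies in $Q$ and has $y(z)\ge1$ by~\eqref{eq:cover}.
The arc enters every $Z_v$ that contains $z$, because $o\notin Z_v$.
Using~\eqref{eq:small} and $\phi\ge64k$,
\[
 K-\phi\le\sum_vy_v\sum_{\alpha\text{ enters }Z_v}\rho(\alpha)\le4k|y|\le4k+\frac\phi6\le\frac\phi{16}+\frac\phi6\le\frac\phi4 .
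\]
This proves Lemma~\ref{lem:key}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Correctness and headers.}
Folding preserves the identity $\sum_i\mX_i=\mA\mY$, and a worker outputs only when it can solve for $\mY$.
Every output is therefore correct.

The headers contain what the workers need.
A log entry for the transmission $(i,r,a)$ always travels together with the log of $i$ up to time $r-1$ and the plans that $i$ knew then, because these were in the header of that transmission.
By induction, a worker can recompute the label of any packet that it receives or finds in a log.
In the same way, a plan that names $t'$ travels with all logs up to $t'$, and these determine $U$, $\mM$ and the new matrix $\mA$.

After $j$ plans the representation has size at most $nk2^{-j}$, and each worker appends at most this many packets in that phase.
All logs together thus have at most $2n^2k$ entries of $\cO(\log(cnT))$ bits each.
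The $n$ time stamps and at most $\log_2n$ plans fit in the same bound.

\paragraph{Good tables.}
Call $\omega$ \emph{good} for a schedule if $\rk_t(U)=\phi_t(U)$ for all $t_0\le t\le T$, all vectors of share counts in $\{0,\dots,k\}^n$, and all $U$.
There are at most $(T+1)^2(2k+2)^n$ such choices.
By Lemma~\ref{lem:rank}, the table fails to be good with probability at most $nk(T+1)^3(2k+2)^n/q$.
Over $\R$ this probability is zero, and there are only countably many pairs of a horizon $T$ and a schedule on $T$ rounds.
From now on, assume that the table is good.

\paragraph{Length of a phase.}
By Lemma~\ref{lem:epochs}(a), we may extend the epochs so that they are consecutive, with end points $0=s_0<s_1<\dots<s_E$.
Let $m=64h+2$.
The number $J$ of plans is $0$ if $n\le64$ and at most $\lceil\log_2(n/64)\rceil$ otherwise.
In both cases $J+1\le\log_2n$, so
\[
 (J+1)m\le\log_2n\,(32\log_2n+66)\le E .
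\]

Number the phases from $0$.
Suppose that phase $j$ has started by time $s_{jm}$ and has size $K>64k$.
We show that the next plan is issued by time $s_{(j+1)m}$, and we may assume that it is not issued earlier.

By Lemma~\ref{lem:epochs}(b), all workers have entered the phase by time $b_0=s_{jm+1}$.
The following $64h$ epochs form $h$ intervals of capacity at least $64k$, the last of which ends at $s_{(j+1)m-1}$.
One epoch later, worker $1$ knows all logs up to a time $t'\ge s_{(j+1)m-1}$.
Extend the last of the $h$ intervals to $t'$.

Since $\rk_{t'}=\phi_{t'}$, the greedy set $U$ satisfies the hypothesis of Lemma~\ref{lem:key}.
It also satisfies $4k|U|\le\phi_{t'}(U)$, because each of its members added at least $4k$ to the rank.
Therefore
\[
 K'=k|U|+K-\phi_{t'}(U)\le\tfrac14\phi_{t'}(U)+\tfrac14\phi_{t'}(U)\le K/2 ,
\]
and the plan is issued.

\paragraph{The last phase.}
By induction, a phase $J$ of size $K\le64k$ starts by time $s_{Jm}$.
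All workers have entered it one epoch later.
After $64$ more epochs, Lemma~\ref{lem:cuts} shows that every store has rank $K$.
All workers thus output the sum within $Jm+65\le(J+1)m\le E$ epochs. \qed

\subsection{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

We may assume $k_0\le cT$.
Otherwise the constant chain $S_r=\{1\}$ shows that $(0,T]$ contains no $k_0$-epoch.
Below, $C_1$, $C_2$ and $C$ are sufficiently large absolute constants, chosen in this order.

\paragraph{Blocks.}
Let $q=p^\nu$ be the smallest power of $p$ with $\log_2q\ge C_2n\Lambda$.
Then $\log_2q\le C_2n\Lambda+\log_2p\le P/2$.
Identify $\F_q$ with $\F_p^\nu$ as an additive group.
A block consists of $\lfloor P/(2\log_2q)\rfloor\ge P/(4\log_2q)$ elements of $\F_q$.
It takes at most $P/2+1$ bits, and it holds at least $P/(4\log_2p)$ input coordinates.
So $k=4k_0$ blocks hold an input vector.

\paragraph{Groups.}
Put
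\[
 g_0=\lceil C_1n\Lambda\rceil,\qquad G=\max\{1,\lfloor k/g_0\rfloor\},\qquad g=\lceil k/G\rceil\le2g_0 .
\]
Divide the block positions into $G$ groups of $g$, padding with zeros.
Assign every transmission to an independent uniformly random group.
For each group, run a separate copy of FoldSum with $g$ blocks.
This copy sees the schedule in which the transmissions of all other groups are lost.
By Theorem~\ref{thm:main}, its headers have $\cO(n^2g\Lambda)=\cO(n^3\Lambda^2)$ bits, including the number of the group.
They fit into the remaining $P/2-1$ bits of a packet.

\paragraph{Every group gets its part of every cut.}
We claim that, with probability at least $1-\delta/2$, every $2k$-epoch in $(0,T]$ is a $g$-epoch for every group.
This is trivial if $G=1$, so let $G>1$.

Fix a group and a cut that is crossed by at least $2k$ transmissions.
The number of these that are assigned to the group is binomial with mean at least $2k/G\ge2g_0$.
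By the Chernoff bound, it is below $k/G$ with probability at most $e^{-g_0/4}$.
Otherwise it is at least $g$, since it is an integer.

A cut is determined by its interval and by the time, if any, at which each worker joins the chain.
There are thus at most $(T+1)^2(T+2)^n$ cuts.
As $G\le4cT$, the claim fails with probability at most
\[
 4cT(T+1)^2(T+2)^ne^{-g_0/4}\le\delta/2 .
\]

\paragraph{Conclusion.}
By Lemma~\ref{lem:epochs}(a), an interval that contains eight disjoint $k_0$-epochs is a $2k$-epoch.
When the claim holds, every group therefore has $E$ disjoint $g$-epochs by the required time.
Condition on the assignment to groups, which is independent of the tables.
By Theorem~\ref{thm:main}, some copy fails to finish with probability at most
\[
 G\,ng(T+1)^3(2g+2)^n/q=2^{\cO(n\Lambda)}/q\le\delta/2 .
\]
When all copies have finished, every worker knows the whole sum. \qed

\section{Proof of Corollary~\ref{cor:sgd}}

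All workers run the same centralized method and obtain its gradient estimates from FoldSum.
In one iteration, every worker averages $b$ fresh stochastic gradients at the common query point, and then sets a flag in its header.
When worker $1$ has seen all flags, it starts the next all-reduce with a signal that spreads like a plan.
Until a worker receives this signal, it keeps serving the previous all-reduce.
Packets carry the number of their iteration.

The proof of Theorem~\ref{thm:main} covers such a start, since it allows every phase one epoch to reach all workers.
An iteration thus takes at most $b+(E+1)\tau$ rounds.
It gives all workers the same unbiased estimate of $\nabla f$, with variance at most $\bar\sigma^2/(nb)$.

\paragraph{Convex case.}
Apply the accelerated stochastic approximation method of \citet{lan2012} on the ball of radius $R_0$ around $\xx^{(0)}$.
For an $L$-smooth convex function and unbiased gradient estimates of variance at most $s^2$, its expected error after $N$ iterations is $\cO(LR_0^2/N^2+sR_0/\sqrt N)$.
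Error $\varepsilon$ is therefore reached with $N=\cO(\sqrt{LR_0^2/\varepsilon})$ and a batch size that satisfies $Nb=\cO(N+\bar\sigma^2R_0^2/(n\varepsilon^2))$.
The number of rounds is at most $N(b+(E+1)\tau)$, which gives the stated bound.

\paragraph{Non-convex case.}
Use SGD with step size $1/L$. Smoothness gives
\[
 \E f(\xx^{(t+1)})\le\E f(\xx^{(t)})-\frac1{2L}\E\|\nabla f(\xx^{(t)})\|^2+\frac{\bar\sigma^2}{2Lnb}.
\]
Let worker $1$ choose $\hat\xx$ uniformly among the first $N$ iterates and announce its index. Summing over $t$,
\[
 \E\|\nabla f(\hat\xx)\|^2\le\frac{2LF_0}N+\frac{\bar\sigma^2}{nb}.
\]
Taking $N=\lceil4LF_0/\varepsilon\rceil$ and $b=\max\{1,\lceil2\bar\sigma^2/(n\varepsilon)\rceil\}$ completes the proof. \qed

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Take a cut that is crossed by $\capa(s,t]$ transmissions, and choose $i\in S_s$ and $j\notin S_t$.
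Set all inputs other than that of $i$ to zero, and fix any random choices of the protocol.

By induction on $r$, the state at time $r$ of every worker outside $S_r$ is determined by the packets that cross the cut.
Indeed, such a worker is also outside $S_{r-1}$.
Each packet that it receives at time $r$ either crosses the cut, or was sent before the inputs were given, or was sent in some round $r'\le r$ by a worker outside $S_{r'-1}$.

The crossing packets therefore determine the output of $j$, which equals the input of $i$.
In case (a), this gives $2^{P\capa(s,t]}\ge p^d$.
In case (b), the same induction shows that the $k$ blocks of $i$ are linear combinations of the crossing packets, so there are at least $k$ of those.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blockwise}]
We use the lower bound of \citet{dutta2013} in the form given by \citet{haeupler2012}, for $n$ tokens.
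Suppose that $n$ nodes initially know at most $n/2$ of the tokens on average, and that in each round every node broadcasts at most one token that it knows.
Then an adversary who picks a connected undirected graph after seeing the chosen tokens can force $\Omega(n^2/\log n)$ rounds before all nodes know all tokens.
This holds even if the tokens are chosen by a central algorithm that knows the past graphs.

Given a blockwise protocol, place tokens $1,\dots,n$ at worker $1$.
Let a worker forward token $l$ whenever it holds that token and sends a packet of position $l$.
The $l$-th output block of a worker can depend on the $l$-th input block of worker $1$ only if that worker has received token $l$.
The protocol therefore needs $\Omega(n^2/\log n)$ rounds on some sequence of connected graphs.
By the last line of Table~\ref{tab:tau} with $B=1$, every $2n$ rounds of this sequence form a $k$-epoch.
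\end{proof}

\end{document}
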